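# The Number of Distances Needed by the Second-Order Cone Relaxation of Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second-order cone programming (SOCP) relaxation of sensor network localization uses each measured distance only as an upper bound. We ask how many noiseless distances it needs to recover $m$ sensors in $\Re^d$, $d\ge2$, when the measured pairs are chosen to suit the configuration. For almost every configuration, even the nonconvex problem needs $dm+1$ distances to have a unique solution. We show that if the sensors lie in the convex hull of the anchors, a $d$-dimensional polytope with $f$ facets, then $dm+\lceil\min\{m,f\}/2\rceil$ distances suffice for the SOCP relaxation. This worst-case bound is attained for every $m$ and every set of anchors in general position. We also show that $dm+1$ distances, all within the radio range, suffice if the sensors are sufficiently dense in a cube, the anchors are sufficiently dense in a collar around it, and the points are nondegenerate. For uniformly random sensors with such anchors, this holds with high probability at a constant multiple of the connectivity radius. Both results rest on a path partition theorem for complete digraphs whose arcs are divided into partial orders.

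**Key words.** Sensor network localization, second-order cone program, exact relaxation, equilibrium stress, path partition.

## 1 Introduction

In sensor network localization, $p_1,\dots,p_n$ are distinct points in $\Re^d$, which we call nodes. The first $m\ge 1$ nodes are sensors, whose positions are sought. The others are anchors, whose positions are known. A *network* is a set $\mathcal A$ of unordered pairs of nodes ("edges"), each containing a sensor. The data are the distances $d_{ij}=\|p_i-p_j\|$ for $(i,j)\in\mathcal A$. We assume throughout that $d\ge2$ and that the distances are noiseless.

Two standard convex approaches are the semidefinite programming (SDP) relaxation of Biswas and Ye [4] and the SOCP relaxation, introduced by Doherty et al. [8] and analyzed by Tseng [17]. In Tseng's formulation the latter reads

$$\min\ \sum_{(i,j)\in\mathcal A}|y_{ij}-d_{ij}^2|\quad\text{s.t.}\quad y_{ij}\ge\|x_i-x_j\|^2\quad\forall (i,j)\in\mathcal A,\tag{1}$$

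with $x_i=p_i$ for $i>m$. Its optimal value is zero, and its optimal sensor positions form the set

$$\Xi\stackrel{\rm def}{=}\{(x_1,\dots,x_m): q_{ij}(x)\le0\ \ \forall(i,j)\in\mathcal A\},\qquad q_{ij}(x)\stackrel{\rm def}{=}\|x_i-x_j\|^2-d_{ij}^2 .$$

We call $\mathcal A$ *exact* if $\Xi$ consists of the true configuration alone. In mechanical terms, the edges are cables, and an exact network is a rigid spider web [6, 7]. Exactness requires the sensors to lie in the convex hull of the anchors, since projection onto that hull increases no distance.

Tseng showed that (1) is weaker than the SDP relaxation and characterized the sensors that it positions uniquely. What does this weakness cost in measurements? More precisely, how small is

$$\mu(p)\stackrel{\rm def}{=}\min\{|\mathcal A| : \mathcal A\text{ is exact for }p\}\ ?$$

Joining each sensor to $d+1$ anchors that surround it gives $\mu(p)\le(d+1)m$. By a result essentially due to Hendrickson [11], $\mu(p)\ge dm+1$ for almost every $p$. In the plane these bounds differ by about 50%, and we know of no work that narrows the gap.

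More is known for the SDP relaxation, whose exactness amounts to uniqueness of the realization in all dimensions [16]. It is exact on $(d+1)$-lateration networks in general position [1, 18], which use $d+1$ edges per sensor. Shamsi et al. [15] find such networks among random sensors with limited radio range. They also recover certain sparser planar triangulations by adding an objective function. The work closest to ours is by Kelly and Micheletti [12], who construct universally rigid frameworks with the generically minimal number of edges on given points in $\Re^2$ and $\Re^3$. Their frameworks, like our building blocks, are based on a path with $d-1$ further edges at each vertex. However, they rely on edges in compression, which (1) cannot exploit, and they join every node to a common center, regardless of range. Cable webs that support prescribed forces are studied in [5].

We show that the cost of the SOCP relaxation is an additive term that stays bounded as the number of sensors grows. If the anchors are in general position and their convex hull $P$ has $f$ facets, then

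$$\max_{p_1,\dots,p_m\in P}\ \mu(p)=dm+\left\lceil\frac{\min\{m,f\}}2\right\rceil;\tag{2}$$

see Propositions 3 and 4. Thus any $m$ sensors in a triangle of anchors are recovered from $2m+2$ distances, and any $m$ sensors in a tetrahedron from $3m+2$.

The networks in (2) may have long edges. In Section 6 we consider sensors that are dense in a cube surrounded by a dense collar of anchors. Under a nondegeneracy assumption, we find an exact network with at most $dm+1$ edges, all within the radio range; see Proposition 5 and Corollary 1. We know of no such range-limited result even for the SDP relaxation, which also recovers the true positions from all our networks by [17, Proposition 1].

The main tool is Proposition 2: if the arcs of a complete digraph are divided into $f$ partial orders, then its vertices can be covered by at most $\lceil f/2\rceil$ disjoint paths on which every inner vertex sees its two neighbors in different orders. As in [12], our networks are constructed from the configuration. They show how many distances suffice, and do not give a rule for choosing measurements when nothing is known about the positions.

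Throughout, "conv" denotes convex hull, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. A set of at least $d+1$ points is in *general position* if no $d+1$ of them lie on a hyperplane. We often identify a node with its position.

## 2 An Example with Three Sensors

Let $u_1,u_2,u_3$ be unit vectors in $\Re^2$ with sum zero, and place anchors at $a_i=4u_i$. We use two facts from Section 3. In an exact network each sensor lies in the convex hull of its neighbors, and this condition is sufficient when the edges between sensors form a forest.

First let the sensors be $p_i=u_i$. Then

$$p_1=\tfrac13(p_2+p_3+a_1),\qquad p_2=\tfrac12p_1+\tfrac38a_2+\tfrac18a_3,\qquad p_3=\tfrac12p_1+\tfrac18a_2+\tfrac38a_3 .$$

So the path $p_2,p_1,p_3$, with five edges to anchors, is exact. It has $7=2m+1$ edges.

Now let $p_i=-u_i$. Among the nodes other than $a_3$, the function $u_3^Tx$ is maximized only at $p_1$ and $p_2$. Both are therefore extreme points of the convex hull of these nodes, and both must be joined to $a_3$. By symmetry, six edges to anchors are forced. Each sensor needs a third neighbor, which takes at least two more edges. The edges $p_1p_2$ and $p_3a_3$ suffice, so $\mu(p)=8=2m+2$.

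In the second configuration, each side of the anchor triangle traps one sensor and costs half an edge. Formula (2) says that no configuration, however many sensors it has, costs more than this.

## 3 Properties of Exact Networks

A *stress* is a vector $\omega=(\omega_{ij})_{(i,j)\in\mathcal A}\ge0$. It is *balanced* at $i$ if $\sum_j\omega_{ij}(p_i-p_j)=0$, and it *touches* $i$ if $\omega_{ij}>0$ for some $j$. The first lemma is Connelly's energy argument [6].

**Lemma 1** *Let $K$ be a set of sensors, and let $\omega$ be a stress that touches, and is balanced at, every $i\in K$. If $x\in\Xi$ and $x_j=p_j$ for every touched node $j\notin K$, then $x_i=p_i$ for all $i\in K$.*

**Proof.** Put $u_i=x_i-p_i$. Then

$$0\ge\sum_{(i,j)\in\mathcal A}\omega_{ij}q_{ij}(x)=\sum_{(i,j)\in\mathcal A}\omega_{ij}\|u_i-u_j\|^2+2\sum_i u_i^T\sum_j\omega_{ij}(p_i-p_j),\tag{3}$$

and the last term vanishes. Hence $u$ is constant on each connected component of the edges with $\omega_{ij}>0$. The stress is not balanced at an extreme point of the convex hull of such a component. So the component contains a node outside $K$, where $u=0$. ■

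Tseng [17, Section 5] asked whether the convex hull condition, together with tight distance constraints, forces uniqueness. He gave a counterexample, due to Connelly, that contains a triangle of sensors. We show next that the condition does suffice when there is no cycle of sensors. The reason is the familiar one that a Markov chain on a tree is reversible.

**Proposition 1** **(a)** *In an exact network, every sensor lies in the convex hull of its neighbors.*

**(b)** *The converse holds if the edges between sensors form a forest.*

**Proof.** (a) As in [17, Proposition 3], a sensor outside this hull can be moved to its projection onto the hull without lengthening any edge.

(b) For each sensor $i$, write $p_i=\sum_j\lambda_{ij}p_j$ as a convex combination of its neighbors. Let $U$ be the set of sensors $i$ such that $x_i\neq p_i$ for some $x\in\Xi$, and suppose $U\ne\emptyset$. Form the digraph on $U$ with an arc $i\to j$ when $\lambda_{ij}>0$. Let $K$ be a strongly connected component that no arc leaves.

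Since the underlying graph is a forest, every arc within $K$ is accompanied by its reverse, and these pairs form a tree. So there are $\pi_i>0$ with $\pi_i\lambda_{ij}=\pi_j\lambda_{ji}$ for $i,j\in K$. Set $\omega_{ij}=\pi_i\lambda_{ij}$ for $i\in K$, and $\omega_{ij}=0$ on edges that miss $K$. This stress touches and is balanced at every node of $K$, and it touches no node of $U\setminus K$. Lemma 1 now contradicts $K\subseteq U$. ■

The following lower bound is the anchored form of Hendrickson's [11]. We include a short proof by a degree argument of the kind used in [10].

**Lemma 2** *Fix the anchors. For almost every $(p_1,\dots,p_m)$, every network whose distance equations have a unique solution has at least $dm+1$ edges.*

**Proof.** There are finitely many networks, so fix one with $|\mathcal A|\le dm$. Let $g:\Re^{dm}\to\Re^{\mathcal A}$ be the polynomial map giving the squared edge lengths. Near almost every point, its Jacobian has its maximum rank. If this rank is below $dm$, the fiber through such a point has positive dimension.

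Otherwise $|\mathcal A|=dm$, and every sensor is connected to an anchor, so $g$ is a proper map. As $g$ is not onto, its degree is zero, and each regular value has an even number of preimages. The critical values form a null set by Sard's theorem. So does their preimage, because $g$ is a local diffeomorphism almost everywhere. ■

## 4 Partition into Proper Paths

This section is purely combinatorial. Let $S$ be a finite set, and give each ordered pair of distinct elements a color $c(x,y)\in\{1,\dots,f\}$. Write $x<_ay$ when $c(x,y)=a$. We call $c$ *transitive* if every $<_a$ is a strict partial order. In that case

$$x<_ay\quad\Longrightarrow\quad c(y,x)\ne a.\tag{4}$$

A path is a nonempty sequence of distinct elements, identified with its reverse. A path or cycle is *proper* if $c(x,y)\neq c(x,z)$ whenever $y$ and $z$ are the two neighbors of a vertex $x$ on it. By (4), a chain of $<_a$ listed in increasing order is a proper path. Whenever a chain appears inside a path below, it is listed in increasing order.

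**Proposition 2** *If $c$ is transitive, then $S$ can be partitioned into at most $\lceil f/2\rceil$ proper paths.*

The proof moves end segments between paths, in the spirit of the Gallai–Milgram theorem [9]. The main difficulty arises when the two segments belong to the same path. We handle it with rotations like those of Pósa [14].

**Proof.** Let $k=\lceil f/2\rceil$, and let $S$ be a counterexample with the fewest elements. Choose $v\in S$ minimal for $<_f$, and give each $x\ne v$ the *label* $\alpha(x)=c(x,v)$. The label $f$ does not occur, so there are at most $2k-1$ labels.

We say that $x$ *points to* $y$ if $c(x,y)=\alpha(x)$. On a proper path or cycle, a vertex points to at most one of its neighbors. An edge is *locked* if its endpoints point to each other. By (4), the endpoints of a locked edge have different labels.

A *cover* is a partition of $S\setminus\{v\}$ into at most $k$ proper paths. Covers exist by the minimality of $S$. Since $v$ can neither form a new path nor be appended to an existing one, we have:

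> **(F)** Every cover has exactly $k$ paths, each with at least two vertices, and every end of a path points to its neighbor.

Let $\Phi$ be the number of edges of a cover whose endpoints have different labels. Consider a path $x_1,x_2,\dots$ of a cover, and let $a=\alpha(x_1)$. The *stem* of the end $x_1$ is the longest initial segment $x_1,\dots,x_j$ such that

$$\alpha(x_i)=c(x_i,x_{i+1})=a,\qquad i=1,\dots,j.$$

It is nonempty by (F), and it is a chain of $<_a$. Its *exit edge* is $x_jx_{j+1}$. The end is *folded* if $x_{j+2}$ exists, the edge $x_{j+1}x_{j+2}$ is locked, and $\alpha(x_{j+2})=a$. A path is a *loop* if its two ends have the same label.

*Step 1: two ends with the same label.* Let $R,R'$ be the stems of two ends of a cover, both with label $a$. They are disjoint because the paths are proper. There are two cases.

(i) Suppose $R\cup R'$ is a chain of $<_a$, with its top element in $R'$, say. Write $R=(x_1,\dots,x_j)$. The two stems are not adjacent on a common path, for then each top element would lie below the other. Delete $R$ from its place, and replace $R'$ by the chain $R\cup R'$. By (4) the result is a cover. We call this *transferring* $R$.

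Now $x_{j+1}$ is an end, so by (F) it points to $x_{j+2}$. The maximality of $R$ then gives $\alpha(x_{j+1})\ne a$. Also, $x_{j+1}$ does not point to $x_j$. Thus the transfer lowers $\Phi$ by one, and the exit edge of $R$ was not locked.

(ii) Suppose $R\cup R'$ is not a chain. Choose $<_a$-incomparable elements $y\in R$ and $y'\in R'$ with the least sum of positions in their stems. Let $T$ consist of the elements that precede $y$ in $R$ or precede $y'$ in $R'$. By this choice, $T$ is a chain whose elements are comparable with both $y$ and $y'$. They lie below both, since otherwise $y$ and $y'$ would be comparable.

Delete $T$ and add the edge $yy'$. This preserves properness, because $c(y,y')\neq a$ and $c(y',y)\ne a$. If $R$ and $R'$ were on different paths, we would obtain $k-1$ proper paths, which together with the chain $T\cup\{v\}$ would partition $S$. So case (ii) occurs only within one path.

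We record two consequences.

> **(A)** In any cover, two stems with the same label on different paths cannot both have locked exit edges.
>
> **(B)** In a cover that minimizes $\Phi$, ends of different paths have different labels, and the two stems of any loop are in case (ii).

*Step 2: the structure of a loop.* Let $L$ be a loop, with end label $a$, in a cover that minimizes $\Phi$. Take $y,y',T$ as in (ii), and let $z_1=y,z_2,\dots,z_s=y'$ be the part of $L$ from $y$ to $y'$. Either end of $L$ may be taken as the side of $z_1$. Since $y<_az_2$, we have $s\ge3$, and the edge $z_sz_1$ closes a proper cycle. We read indices modulo $s$.

The chain $T$ is nonempty. Otherwise, replacing $L$ by $(z_2,\dots,z_s,z_1)$ would violate (F) at $z_1$. Let $t$ be the top element of $T$. We claim that, for $1<i<s$,

$$z_{i-1}\text{ points to }z_{i-2}\quad\text{or}\quad z_{i+1}\text{ points to }z_{i+2}.\tag{5}$$

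Suppose neither holds. The color $c(z_i,t)$ differs from at least one of $c(z_i,z_{i-1})$ and $c(z_i,z_{i+1})$. Reversing the numbering if necessary, assume $c(z_i,t)\ne c(z_i,z_{i+1})$. Replace $L$ by

$$\begin{cases}(T,\ z_i,z_{i+1},\dots,z_s,\ z_1,\dots,z_{i-1})&\text{if }c(t,z_i)=a,\\[2pt] (T\setminus\{t\},\ z_s,z_{s-1},\dots,z_i,\ t,\ z_1,\dots,z_{i-1})&\text{if }c(t,z_i)\ne a.\end{cases}$$

The first path is proper by (4) and our assumption at $z_i$. For the second we also use that $T$ lies below $z_1$ and $z_s$, and that $c(z_1,z_2)=c(z_s,z_{s-1})=a$. In either path the end $z_{i-1}$ has neighbor $z_{i-2}$, except in the second path with $i=2$, where $z_1$ has neighbor $t$. In no case does this end point to its neighbor. This contradicts (F) and proves (5).

Now $z_1$ points to $z_2$, hence not to $z_s$. Applying (5) for $i=2,4,\dots$ shows that $z_j$ points to $z_{j+1}$ for every odd $j\le s$. Since $z_s$ points to $z_{s-1}$, the number $s$ is even. Symmetrically, $z_j$ points to $z_{j-1}$ for every even $j$. So the locked edges of the cycle are exactly

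$$z_1z_2,\ \ z_3z_4,\ \dots,\ \ z_{s-1}z_s .$$

In particular, the stems of $L$ stop at $z_1$ and $z_s$, and neither end of $L$ is folded.

We have $t<_az_1<_az_2$. The path $(T,z_2,z_3,\dots,z_s,z_1)$ would violate (F) at $z_1$, so it is not proper. Properness can fail only at $z_2$, so $c(z_2,t)=c(z_2,z_3)\ne c(z_2,z_1)$. Therefore

$$L^*\stackrel{\rm def}{=}(T,\ z_2,z_1,z_s,z_{s-1},\dots,z_3)$$

is a proper path on the vertices of $L$. It has the following properties.

- Its first end has stem $T$ and is folded.
- Its other end has stem $\{z_3\}$, whose exit edge $z_3z_4$ is locked.
- Replacing $L$ by $L^*$ raises $\Phi$ by one if $\alpha(z_2)=\alpha(z_3)$, and otherwise leaves $\Phi$ unchanged.

*Step 3: an extremal cover.* Call a cover *optimal* if it minimizes $\Phi$, then minimizes the number of loops, and then maximizes the number of folded ends. Every loop $L$ of an optimal cover satisfies

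$$\alpha(z_3)=\alpha(z_2)\ne\alpha(z_1),\tag{6}$$

whichever end is taken as the side of $z_1$. Otherwise, replacing $L$ by $L^*$ would preserve $\Phi$, add no loop, and add a folded end.

Fix an optimal cover and a numbering of each loop. Call $\alpha(z_3)$ the *second label* of the loop. Assign to each loop its end label and its second label, and to each other path its two end labels. Each of the $k$ paths receives two distinct labels, and there are at most $2k-1$ labels. So some label $b$ is assigned to two paths $L$ and $Q$.

By (B), we may assume that $L$ is a loop with second label $b$. If the same were true of $Q$, replacing both paths by $L^*$ and $Q^*$ would contradict (A). Hence $Q$ has an end with label $b$. Let $R$ be its stem.

Replace $L$ by $L^*$ and apply Step 1 to $R$ and $\{z_3\}$. These stems lie on different paths, so case (i) holds. The stem transferred is $R$, because the exit edge of $\{z_3\}$ is locked. We obtain a new cover in which $L$ and $Q$ are replaced by $L'$, the path $L^*$ extended by $R$, and by $Q'=Q\setminus R$. The rotation raised $\Phi$ by one and the transfer lowered it by one, so the new cover minimizes $\Phi$.

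The path $L'$ is not a loop. By optimality of the original cover, $Q'$ must be a loop, and the two covers have equally many loops. By Step 2, neither $L$ nor $Q'$ has a folded end. The end common to $Q$ and $Q'$ is not folded in $Q$ either, since by Step 2 its stem and the next two vertices are the same in both paths. On the other hand, $L'$ has a folded end. Optimality therefore forces the end of $Q$ with stem $R$ to be folded, and it follows that the new cover is optimal too.

Let $w_1,w_2$ be the two vertices that follow $R$ in $Q$. Because that end is folded, $w_1w_2$ is locked and $\alpha(w_2)=b$. So the stem of $Q'$ at $w_1$ is $\{w_1\}$. If we number $Q'$ from this end as in Step 2, then $w_1,w_2$ play the roles of $z_1,z_2$. By (6), the path $(Q')^*$ has a stem with label $b$ and a locked exit edge. So does $L'$, namely $R\cup\{z_3\}$. This contradicts (A). ■

The proof is constructive. Each contradiction exhibits either the desired partition or a cover that is better in the order of Step 3, and only polynomially many improvements are possible. Inserting the elements one at a time thus finds the partition in time polynomial in $|S|$ and $f$.

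## 5 Sparsest Exact Networks in the Worst Case

We will color a pair $(x,y)$ by the facet that lies behind $x$ as seen from $y$. The next lemma shows that a sensor with two neighbors of different colors needs only $d-1$ anchors.

Let $V\subset\Re^d$ be finite, and let $P=\operatorname{conv}V$ have nonempty interior. For $x\in\operatorname{int}P$ and $y\ne x$, let $e(x,y)$ be the point where the ray $\{x+\tau(x-y):\tau\ge0\}$ meets the boundary of $P$.

**Lemma 3** *Let $x\in\operatorname{int}P$ and $y,z\in\Re^d\setminus\{x\}$.*

**(a)** *The point $x$ lies in the convex hull of $y$ and at most $d$ points of $V$.*

**(b)** *If $e(x,y)\in F$ and $e(x,z)\in F'$ for two different facets $F,F'$, then $x$ lies in the convex hull of $y$, $z$ and at most $d-1$ points of $V$.*

**Proof.** (a) The point $x$ lies between $y$ and $e(x,y)$. Apply Carathéodory's theorem in a facet containing $e(x,y)$.

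(b) We may assume that $x$ is not on the segment $[y,z]$. As $u$ runs along this segment, $e(x,u)$ moves continuously on the boundary from $F$ to $F'$. The facets are closed, so by connectedness some $e(x,u)$ lies in two of them. It then lies in a face of dimension at most $d-2$, and hence in the convex hull of at most $d-1$ points of $V$. Finally, $x$ lies between $u$ and $e(x,u)$. ■

**Lemma 4** *If $P$ has $f$ facets, then any finite set $S\subset\operatorname{int}P$ can be partitioned into at most $\lceil f/2\rceil$ paths such that each inner vertex lies in the convex hull of its two path neighbors and at most $d-1$ points of $V$.*

**Proof.** Write $P=\{x:\ell_a(x)\ge0,\ a=1,\dots,f\}$, with one affine function $\ell_a$ for each facet. For distinct $x,y\in S$, define

$$c(x,y)\stackrel{\rm def}{=}\text{the least index }a\text{ that maximizes }\ \ell_a(y)/\ell_a(x).$$

The maximum exceeds 1 because $P$ is bounded, so $x<_ay$ implies $\ell_a(x)<\ell_a(y)$. The ratios for $(x,z)$ are the products of those for $(x,y)$ and $(y,z)$. Hence $c$ is transitive. Moreover,

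$$\ell_a(x+\tau(x-y))=\ell_a(x)\left(1+\tau-\tau\,\frac{\ell_a(y)}{\ell_a(x)}\right),$$

so $e(x,y)$ lies on the facet with index $c(x,y)$. Apply Proposition 2 and Lemma 3(b). ■

**Proposition 3** *Suppose the convex hull $P$ of the anchors has nonempty interior, has $f$ facets, and contains the sensors. Then*

$$\mu(p)\le dm+\lceil\min\{m,f\}/2\rceil .$$

**Proof.** Join each sensor on the boundary of $P$ to at most $d$ anchors whose convex hull contains it. Partition the other sensors into paths, using Lemma 4 if $m\ge f$, and using pairs and at most one singleton otherwise. There are at most $\lceil\min\{m,f\}/2\rceil$ paths.

Put the path edges into $\mathcal A$. Join each inner vertex to at most $d-1$ anchors by Lemma 4, each end to at most $d$ anchors by Lemma 3(a), and each singleton to at most $d+1$ anchors. Every sensor then lies in the convex hull of its neighbors, so the network is exact by Proposition 1(b). A path with $s\ge2$ vertices accounts for at most

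$$(s-1)+(d-1)(s-2)+2d=ds+1\tag{7}$$

edges, and the bound $ds+1$ also holds for $s=1$. Summing over the paths completes the proof. ■

If the nodes are in general position, the convex hull conditions in this proof depend only on the orientations of the $(d+1)$-tuples of nodes. The network then remains exact for every configuration with the same orientations. So it can be chosen from sufficiently accurate approximate positions.

We next show that the bound is attained, and not only at degenerate configurations.

**Proposition 4** *Suppose the anchors are in general position and their convex hull $P$ has $f$ facets. For every $m\ge1$, there is a nonempty open set of sensor configurations in $(\operatorname{int}P)^m$ on which*

$$\mu(p)=dm+\lceil\min\{m,f\}/2\rceil.$$

**Proof.** Let $m_0=\min\{m,f\}$. We say that a sensor *needs* an anchor $a$ if it is not in the convex hull of the nodes other than itself and $a$. This is an open condition. By Proposition 1(a), it forces the edge between the sensor and $a$.

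Each facet of $P$ is a simplex containing exactly $d$ anchors. Place $m_0$ sensors, provisionally, at the centroids of distinct facets.

To place the others, choose a face $G$ of dimension $d-2$. It contains exactly $d-1$ anchors. Take affine coordinates $(\xi,\zeta,w)\in\Re\times\Re\times\Re^{d-2}$ with origin at the centroid of $G$, where $\xi\ge0$ and $\zeta\geq0$ are the two facet inequalities that are tight on $G$. Place the remaining $m-m_0$ sensors at $(\epsilon\tau,\epsilon/\tau,0)$ for distinct values $\tau\in[1,2]$. For small $\epsilon>0$ they lie in $\operatorname{int}P$.

Let $a$ be a vertex of $G$. There is a linear function $\psi$ of $w$ that equals 1 at the other vertices of $G$; take $\psi=0$ if $d=2$. Consider the affine function

$$\xi/\tau+\tau\zeta-2\epsilon+3\epsilon\psi(w).$$

It vanishes at the sensor with parameter $\tau$. At the sensor with parameter $\tau'\neq\tau$, it equals $\epsilon(\tau'/\tau+\tau/\tau'-2)>0$. At the vertices of $G$ other than $a$, it equals $\epsilon$. At the facet centroids and the anchors outside $G$, we have $\xi,\zeta\ge0$ and $\xi+\zeta>0$, so it is positive there for small $\epsilon$. Fix such an $\epsilon$, valid for all $a$ and $\tau$. Then each of these $m-m_0$ sensors needs all $d-1$ vertices of $G$.

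A sensor at the centroid of a facet needs all $d$ vertices of that facet, because they are the only other nodes on it. Now perturb the sensors so that they lie in $\operatorname{int}P$, all nodes are in general position, and all these needs persist. The same properties hold on an open set of configurations.

In an exact network for such a configuration, every sensor has at least $d+1$ neighbors, by general position and Proposition 1(a). Let $\deg(i)$ be the number of neighbors of $i$, and $\deg_0(i)$ the number that are anchors. Then

$$|\mathcal A|=\frac12\sum_{i=1}^m\big(\deg(i)+\deg_0(i)\big)\ge m_0\left(d+\frac12\right)+(m-m_0)d=dm+\frac{m_0}2 .$$

Proposition 3 gives the matching upper bound. ■

## 6 Sparsest Exact Networks with Limited Radio Range

We now allow only edges of length at most $r$, where $0<r\le1$. Let $\Omega=[0,1]^d$ and $\eta>0$.

**Assumption 1** **(a)** *No $d+1$ nodes lie on a hyperplane, and no $d+2$ nodes lie on a sphere.*

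**(b)** *The sensors lie in $\Omega$, and every point of $\Omega$ is within $\eta r$ of a sensor.*

**(c)** *Every point outside $\Omega$ and within $r$ of $\Omega$ is within $\eta r$ of an anchor.*

There is no upper bound on the local density of sensors. For fixed $\eta$, part (c) can be met with $O(r^{1-d})$ anchors.

**Proposition 5** *For each $d\ge2$ there is an $\eta>0$, depending only on $d$, with the following property. Under Assumption 1, there is an exact network with at most $dm+1$ edges, each of length at most $r$.*

The idea is to let a sparse set $W$ of sensors act as anchors for one long path through all the other sensors. The path pulls on every node of $W$. These forces can then be balanced with $d|W|$ further edges.

**Proof.** *Step 1: a template.* Let $u_0,\dots,u_d$ be unit vectors forming a regular simplex, and let $\beta=1/(2d)$. This simplex has inradius $1/d$, so

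$$\|u_j'-u_j\|\le\beta\ \ \forall j\quad\Longrightarrow\quad B(0,\beta)\subseteq\operatorname{conv}\{u_0',\dots,u_d'\}.\tag{8}$$

Let $k=\lceil(d+1)/2\rceil$, $M=k+9$ and $N=2M+2$. The template consists of the center $o$ of the unit cube, the points $o+u_j/4$ for $j=0,1,2$, and further points $b_1,\dots,b_N$ in the open unit cube. Choose the $b_i$ generically. Then no three of the lines $b_ib_{i+1}$ are concurrent. Also, no three distinct $b_i$ are collinear, even after one of them is translated by a coordinate unit vector or its negative.

By compactness, there is a $\gamma\in(0,\beta/8]$ such that the following hold whenever the template points are moved by at most $\gamma$.

1. The points remain distinct and inside the open cube.
2. No line passes within $\gamma$ of three of the $b_i$.
3. For each $x$ in the closed cube, there are at most two indices $i$ such that some line through $x$ passes within $\gamma$ of both $b_i$ and $b_{i+1}$.
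4. Consider the path $b_1,\dots,b_N$ followed by an independently moved copy in a cube sharing a facet. At each inner vertex, the angle between the directions to its two neighbors is at least $\gamma$.

Put $\theta=\gamma/\sqrt d$. Choose $\sigma\in(0,\beta/2)$ with $2\arccos(1-2\sigma)<\theta$, and set $\eta=\gamma\sigma/(2\sqrt d)$. All these constants depend only on $d$.

Let $\rho=\sigma r$. Divide $\Omega$ into equal cubic cells of side $h$, where $\rho/(2\sqrt d)\le h\le\rho/\sqrt d$, and assign each sensor to one cell containing it. Scale the template into each cell $Q$. Since $\eta r\le\gamma h$, we can replace each template point by a sensor within $\gamma h$ of it. Denote by $o_Q,w_Q,y_Q,z_Q$ the sensors that replace $o,\ o+u_0/4,\ o+u_1/4,\ o+u_2/4$. Within a cell, we continue to write $b_i$ for the other chosen sensors.

Let $W$ be the set of all $w_Q$, and let $V$ consist of $W$ and the anchors. Then

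$$\text{every point within } r \text{ of }\Omega\text{ is within }\rho\text{ of }V.\tag{9}$$

*Step 2: good triples.* Call a triple $(y,x,z)$ of distinct sensors outside $W$ *good* if $x$ lies in the convex hull of $y$, $z$ and at most $d-1$ points of $V\cap B(x,r)$. We use three kinds of good triples.

First, a triple is good if its angle at $x$ is at least $\theta$. Indeed, apply (9) to the points at distance $r-\rho$ from $x$. This shows that the polytope $\operatorname{conv}(V\cap B(x,r))$ contains $B(x,r-2\rho)$. Each of its facets therefore subtends an angle of at most $2\arccos(1-2\sigma)<\theta$ at $x$. So $e(x,y)$ and $e(x,z)$ lie on different facets, and Lemma 3(b) applies.

Second, $(y_Q,o_Q,z_Q)$ is good. To see this, use (9) to choose $s_j\in V$ within $\rho$ of $o_Q+ru_j/2$, for $j=0,\dots,d$. These nodes are within $r/2+2\rho\le r$ of every point of $Q$. The vectors from $o_Q$ to $w_Q,y_Q,z_Q$, multiplied by $4/h$, are within $8\gamma\le\beta$ of $u_0,u_1,u_2$. The vectors from $o_Q$ to the $s_j$, multiplied by $2/r$, are within $2\sigma<\beta$ of the $u_j$. Hence (8) gives

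$$o_Q\in\operatorname{conv}\{y_Q,z_Q,w_Q,s_3,\dots,s_d\}.\tag{10}$$

Third, (8) shows that the simplex $\Delta_Q=\operatorname{conv}\{s_0,\dots,s_d\}$ contains $B(o_Q,\beta r/2)$, so it contains $Q$ in its interior. By Lemma 4, the sensors of $Q$ not chosen in Step 1 can be partitioned into at most $k$ paths whose consecutive triples are all good. Together with $(y_Q,o_Q,z_Q)$, this gives at most $k+1$ *local paths* in $Q$.

*Step 3: a single path.* Order the cells so that consecutive cells share a facet, and concatenate their paths $b_1,\dots,b_N$. By property 4, all angles of the resulting path are at least $\theta$. In each cell, the disjoint edges $b_{2j}b_{2j+1}$, $j=1,\dots,M$, serve as slots. Inserting a local path $x,\dots,x'$ into slot $j$ replaces that edge by $b_{2j},x,\dots,x',b_{2j+1}$.

We count the slots for which this creates an angle below $\theta$. If three points of a cell form such an angle, then each outer point is within $\theta\sqrt d\,h=\gamma h$ of the line through the other two. By property 3, the angles at $b_{2j}$ and $b_{2j+1}$ each exclude at most two slots. If $x\ne x'$, the angles at $x$ and $x'$ each exclude at most two slots, by property 2 applied to the lines through the first and last edges of the local path. If $x=x'$, the angle at $x$ excludes at most two slots, by property 3.

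So each local path excludes at most eight slots. Since $M=k+9$, all local paths can be inserted into distinct admissible slots, and the insertions do not affect one another. We obtain a single path through all $m-|W|$ sensors outside $W$. Its consecutive triples are good, and its edges have length at most $2\rho\le r$.

Join each inner vertex to the at most $d-1$ nodes of $V$ that make its triple good, using (10) at $o_Q$. Join each of the two ends to at most $d$ vertices of the simplex $\Delta_Q$ of its cell, by Lemma 3(a). By (7), these edges and the path edges number at most $d(m-|W|)+1$.

Every path vertex is now a convex combination of its at most $d+1$ neighbors. By general position, all the coefficients are positive. Rescaling these relations successively along the path gives a stress $\omega$ that is positive on all these edges and balanced at every path vertex. By (10), it also touches every node of $W$.

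*Step 4: balancing the stress at $W$.* By Assumption 1(a), the Delaunay subdivision of $V$ is a triangulation. Let $\mathcal D$ be the set of its edges that have an endpoint in $W$. By (9) and convexity, the Voronoi cell of each $w\in W$ lies in $B(w,\rho)$. So the edges of $\mathcal D$ have length at most $2\rho\le r$.

For $(i,j)\in\mathcal D$, let $\nu_{ij}>0$ be the $(d-1)$-dimensional volume of the dual Voronoi facet, divided by $\|p_i-p_j\|$. This is the classical spider web stress of a Voronoi diagram [2]. It is balanced at each node of $W$, because the outer unit normals of a polytope, weighted by facet volume, sum to zero.

Define $H:\Re^{d|W|}\to\Re^{\mathcal D}$ by

$$(H\xi)_{ij}=(p_i-p_j)^T(\xi_i-\xi_j),\qquad\text{with }\xi_i=0\text{ at the anchors}.$$

Then $H^T\nu=0$. We claim that $H$ is injective. If $H\xi=0$, then on each Delaunay simplex $\xi$ agrees with an infinitesimal rigid motion. Two such motions that agree on a common facet coincide, so $\xi$ is a single rigid motion on all of $V$. The vertices of $\operatorname{conv}V$ have unbounded Voronoi cells, so they are anchors. The motion vanishes at these vertices, and hence $\xi=0$.

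Thus $H^T$ is onto. Adding a large multiple of $\nu$ shows that every vector in $\Re^{d|W|}$ has the form $H^T\omega'$ with $\omega'\ge0$. By Carathéodory's theorem for cones, $\omega'$ can be chosen with at most $d|W|$ nonzero entries. Choose it to cancel the imbalance of $\omega$ at the nodes of $W$.

The stress $\omega+\omega'$ touches every sensor and is balanced at every sensor. Its support has at most

$$d(m-|W|)+1+d|W|=dm+1$$

edges, and it is an exact network by Lemma 1. ■

Spanning paths with no small angle were studied by Bárány, Pór and Valtr [3]. Step 3 needs a related path whose edges are also short and which pulls on prescribed nodes.

**Corollary 1** *Let $\eta$ be as in Proposition 5. There is a constant $C$, depending only on $d$, with the following property. Let $m\ge2$ and $C(\log m/m)^{1/d}\le r\le1$. Let the anchors be fixed points satisfying Assumption 1(a) and (c), and let the $m$ sensors be independent and uniform in $\Omega$. Then, with probability at least $1-1/m$, the sparsest exact network with edges of length at most $r$ has exactly $dm+1$ edges. On the same event, no network with fewer edges, of any lengths, has distance equations with a unique solution.*

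**Proof.** Assumption 1(a) holds for all nodes almost surely. Divide $\Omega$ into equal cubes of side between $\eta r/(2\sqrt d)$ and $\eta r/\sqrt d$. For large $C$, each has volume at least $2\log m/m$. There are then at most $m$ cubes, and each is empty with probability at most $m^{-2}$. So Assumption 1(b) holds with probability at least $1-1/m$. Apply Proposition 5 and Lemma 2. ■

The radio range in Corollary 1 is within a constant factor of the connectivity threshold of the random geometric graph [13].

## 7 Future Directions

Our results concern noiseless distances, and their stability deserves study. For nodes in general position, each of our networks carries a stress that is positive on every edge and balanced at every sensor. The identity in (3) then bounds the position error by a multiple of the square root of the constraint violation. We have no useful control of the multiplier, since the stress may vary exponentially along a path. How many additional edges are needed to make it polynomial in $m$?

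Exactness alone does not give a square-root bound. Take anchors $(\pm1,0)$ and $(0,2)$ and sensors $p_1=(0,0)$ and $p_2=(0,1)$, with the four edges of length one. This network is exact by Proposition 1. For small $t>0$, the points $x_1=(0,t)$ and $x_2=(\sqrt{t-t^2/4},\,1+t/2)$ have $\max q_{ij}(x)=t^2$, while their error is of order $t^{1/2}$. So the bound in [17, Proposition 6], which we have not used, needs an additional hypothesis.

Other questions remain. Can the sparse networks be found by adaptive measurement, starting with no position estimates? Can the collar of anchors in Proposition 5 be replaced by anchors on the boundary of the cube, at a bounded cost in edges? What is the complexity of computing $\mu(p)$ exactly?
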